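\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cIm}{\mathcal{I}_{\mathcal M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\expit}{expit}

\title{Covariate-adaptive randomization inference without a pilot sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
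\maketitle

\begin{abstract}
Covariate-adaptive randomization inference permutes treatment within matched sets using probabilities computed from an estimated propensity score. Its type I error guarantee, due to Pimentel and Huang, requires a logistic score of fixed dimension fitted on a pilot sample much larger than the study. We show that the pilot sample may be small or absent, provided the matched sets themselves enter the fit. The test needs no correction, and no outcome model is assumed. We give a finite-sample bound on the type I error for convex test statistics, a class that contains sum statistics, quadratic forms, and maxima of exponentially many of these. In regular designs with $K$ matched sets, $N\ge0$ pilot subjects and $d\le K$ covariates, the test is asymptotically valid when $d\sqrt K=o(K+N)$. This rate is sharp, even for the difference in means. We also show that validity can fail if the statistic is not convex or if the matched sets are left out of the fit. In fixed dimension, validity extends to ordinary logistic regression on the whole study.
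\textbf{Keywords:} causal inference, convexity, matching, permutation test, propensity score.
\end{abstract}

\section{Introduction}

\subsection{Re-examining the need for a pilot sample}

A randomization test compares an observed statistic with the values it would have taken under other treatment assignments. In an experiment the probabilities of those assignments are known, so the test is exact whatever the outcomes may be. A matched observational study borrows this reasoning by treating each matched set as a small experiment. When the match is inexact, however, the members of a set have different chances of treatment, and permuting them uniformly can give an invalid test even in large samples (Guo and Rothenh\"ausler, 2023).

Pimentel and Huang (2024) address this problem by permuting with probabilities proportional to estimated propensity odds. Their main theorem establishes asymptotic type I error control when the odds come from an external sample that is larger than the study by a diverging factor. Few studies have such a sample. The authors observe that same-sample estimation performs similarly in simulations, and they ask whether it can be justified. They also anticipate that a wider confidence interval or a smaller significance threshold may be needed.

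We answer this question. If the matched sets are included in the maximum likelihood fit, the uncorrected test is valid for convex statistics with a pilot sample of any size, including zero. The statistic need not be asymptotically normal, and the numbers of covariates and outcomes may grow with the study. We also determine how many covariates are allowed. With no pilot sample and $K$ matched sets the answer is $o(\sqrt K)$.

Section \ref{sec:setup} sets out the framework and reviews existing guarantees. Section \ref{sec:reuse} defines the estimator and the class of statistics, and Section \ref{sec:main} gives the main bound. Section \ref{sec:limits} shows that its principal conditions are needed. Section \ref{sec:ordinary} treats ordinary logistic regression, and Section \ref{sec:disc} discusses connections and remaining questions. Proofs of the theorems appear in the appendix.

\section{Formal framework and problem setup}\label{sec:setup}

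\subsection{Covariate-adaptive randomization inference in matched designs}

There are $K$ matched sets. Set $k$ contains $n_k\ge2$ subjects, exactly one of them treated, and $n=\sum_{k\le K}n_k$. Subject $ki$ has covariates $x_{ki}\in\R^d$ and treatment indicator $Z_{ki}$. We write $Z_k\in\R^{n_k}$ for the indicators in set $k$ and $Z\in\R^n$ for all of them. Throughout, we assume the sharp null hypothesis of no effect, no unobserved confounding, and a logistic propensity score $\lambda(x)=\expit(\beta^Tx)$, where $\expit(t)=1/(1+e^{-t})$.

Following Pimentel and Huang, we hold the matched sets, covariates and potential outcomes fixed. The $Z_k$ are then independent, with
\begin{equation}\label{eq:model}
P(Z_{ki}=1)=p_{ki}(\beta)=\frac{\exp(\beta^Tx_{ki})}{\sum_{j=1}^{n_k}\exp(\beta^Tx_{kj})}.
\end{equation}
Let $p\in\R^n$ collect these probabilities, and let $\hp$ collect their values at an estimate $\hb$. For any such vector $q$, let $F_q$ be the law that independently picks the treated subject of each set according to $q$. Given a statistic $T$, the covariate-adaptive p-value is
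\[
\hP=F_{\hp}\{z:T(z)\ge T(Z)\}.
\]
The test rejects when $\hP\le\alpha$. We fix $\alpha\in(0,1/2)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Existing guarantees require a large pilot sample or a restricted analysis}

Adapting Berrett et al.\ (2020), Pimentel and Huang bound the excess type I error by the total variation distance between $F_p$ and $F_{\hp}$. Their Theorem 2 deduces that $\limsup P(\hP\le\alpha)\le\alpha$ when $d$ is fixed, the covariates have compact support, and $\hb$ is fitted on $N$ external subjects with $n/N\to0$. This argument cannot be extended to same-sample estimation in general. When matched discrepancies persist, the two laws stay a constant distance apart.

One alternative is to restrict attention to asymptotically normal statistics. For these it is classical that substituting an efficient estimate of a fixed-dimensional parameter is conservative (Pierce, 1982; Robins et al., 2000). Pimentel and Huang give a heuristic variance calculation in this spirit for the difference in means. Niu et al.\ (2024) note the same phenomenon for the distilled conditional randomization test, although their validity theorem for in-sample fits relies on an accurate outcome regression. These results do not cover maxima or quadratic forms, nor do they say how many covariates may be fitted when no outcome model is available.

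Another alternative is to change the test. Rosenbaum (1984) conditions on the sufficient statistic for $\beta$, which leaves little to permute when covariates are continuous. Barber and Janson (2022) condition on it approximately, which requires a new sampler. Heng et al.\ (2026) take a union of the inferences produced by many regenerated propensity scores. Their method applies far more widely than ours, but the union enlarges confidence sets. Our aim is to determine when no such change is needed.

\subsection{Dependence between treatment and the match}

If the match is chosen using the observed treatments, conditioning on it can invalidate \eqref{eq:model}. Pimentel and Huang call this $Z$-dependence and set it aside in their theorems, and we do likewise. Model \eqref{eq:model} is exact, for example, when groups are formed from covariates alone and those with one treated member are retained. Pimentel and Yu (2024) study $Z$-dependence under optimal matching.

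\section{Reusing the matched sample to estimate the propensity score}\label{sec:reuse}

\subsection{The pooled estimate}

Suppose that $N\ge0$ independent pilot subjects are available, and condition on their covariates. A pilot subject with covariates $x$ has the same likelihood as a pair in \eqref{eq:model} with covariates $x$ and $0$. We therefore list pilot subjects as sets $K+1,\dots,M$, where $M=K+N$. They are used in the fit and are never permuted. The \emph{pooled estimate} $\hb$ maximizes
\[
\ell(\beta')=\sum_{k\le M}\sum_iZ_{ki}\log p_{ki}(\beta').
\]
When $N=0$ this is conditional logistic regression of treatment on covariates. If no maximizer exists, the test may be defined arbitrarily.

We assume overlap, meaning that $p_{ki}\ge\kappa>0$ for all $k\le M$ and all $i$. In particular $n_k\le1/\kappa$. Put $\bar x_k=\sum_ip_{ki}x_{ki}$ and
\[
\cI=\sum_{k\le M}\sum_ip_{ki}(x_{ki}-\bar x_k)(x_{ki}-\bar x_k)^T,
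\]
and let $\cIm$ be the same sum over $k\le K$. Directions of $\beta$ that affect no $p_{ki}$, such as the intercept when $N=0$, are discarded, so that $\cI$ is nonsingular. Our bounds involve
\begin{equation}\label{eq:eta}
h=\max_{k\le M,\,i}(x_{ki}-\bar x_k)^T\cI^{-1}(x_{ki}-\bar x_k),\qquad
\rho=\lambda_{\max}(\cI^{-1}\cIm),\qquad \eta=(\rho+h)\,h\,d .
\end{equation}
Here $h$ is the largest leverage, and $\rho\le1$ is the largest share of information supplied by the matched sets.

\subsection{Convex test statistics}

A function $\psi$ is quasi-convex if every set $\{w:\psi(w)<t\}$ is convex.

\begin{definition}
A statistic is \emph{convex of complexity $(m,r)$} if
\[
T(z)=\max_{j\le m}\psi_j\{A_j(z-\nu\hp)\},\qquad \nu\in\{0,1\},
\]
where $A_j$ is an $r_j\times n$ matrix, $1\le r_j\le r$, $\Cov(A_jZ)$ is nonsingular, and $\psi_j:\R^{r_j}\to\R$ is quasi-convex. The $A_j$ and $\psi_j$ may depend arbitrarily on covariates and outcomes, but not on treatments. The \emph{influence} of $T$ is
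\[
\tau=\sup\ \frac{|a_{ki}-a_{ki'}|}{\operatorname{sd}(a^TZ)},
\]
where the supremum is over $j,k,i,i'$ and nonzero $a$ in the row space of $A_j$.
\end{definition}

When $\nu=1$ the statistic is centered at its fitted null mean, and $\hp$ keeps its observed value while $z$ is permuted.

The case $m=r=1$ contains every sum statistic and its absolute value. Examples are the difference in means, signed rank statistics, M-statistics, and their versions based on residuals from a regression of outcomes on covariates. Larger $m$ allows the maximum over many outcomes, scores or subgroups, with any increasing transformation applied to each. Larger $r$ allows positive semidefinite quadratic forms and distances to convex cones. The condition $\tau\to0$ says that no single matched set dominates. With bounded, nondegenerate scores and fixed $r$, $\tau$ is of order $K^{-1/2}$.

\section{Assessing type I error under same-sample estimation}\label{sec:main}

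\begin{theorem}\label{thm:main}
Let $\hb$ be the pooled estimate, with any $N\ge0$. There is a constant $C$, depending only on $\alpha$ and $\kappa$, for which the following hold.

(a) Let $T$ be convex of complexity $(m,r)$. Take any $\theta\le1/3$ with $\theta\ge\max(\tau,\sqrt h)$, and put $L=\log m+r\log(1/\theta)$. Then
\[
P(\hP\le\alpha)\ \le\ \alpha+C(\eta L^\nu)^{1/3}+C(\theta^2L^{15})^{1/14}.
\]

(b) For every fixed statistic $T$, convex or not,
\[
P(\hP\le\alpha)\ \le\ \alpha+C\{\tr(\cI^{-1}\cIm)+\eta\}^{1/3}.
\]
\end{theorem}

Part (b) is a total variation bound of the familiar kind, and it is small only when the pilot sample supplies nearly all the information. Part (a) is the main result. It can be small when $\rho=1$, so that $F_{\hp}$ need not approach $F_p$. It holds for every fixed array of outcomes, and hence also gives coverage for intervals obtained by inverting tests of a constant additive effect.

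The reason for (a) is easiest to see in a Gaussian approximation. Let $U$ collect the sum statistics that enter $T$, and write $U=V+R$, where $V$ is the projection of $U$ on the likelihood score. Fitting $\beta$ moves the center of the permutation distribution to $V$ and leaves its covariance essentially unchanged. Given $V$, the observed statistics thus have the same center as the permuted ones and a smaller covariance. For $\alpha<1/2$ this protects every convex acceptance region, by a Gaussian inequality of Fogarty (2026). The work lies in transferring this argument to the discrete problem when the acceptance region is random, no limiting distribution need exist, and the dimensions grow. It is carried out in Sections A.1--A.3.

Our first corollary removes the condition $n/N\to0$ from the setting of Pimentel and Huang.

\begin{corollary}\label{cor:fixed}
Let $d$ and $\beta$ be fixed, let the covariates lie in a fixed compact set, and let the set sizes be bounded. Suppose that $\lambda_{\min}(\cI)\to\infty$. For convex statistics of fixed complexity with $\tau\to0$,
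\[
\limsup P(\hP\le\alpha)\le\alpha .
\]
If $n/\lambda_{\min}(\cI)\to0$, the same conclusion holds for all fixed statistics.
\end{corollary}

\begin{proof}
Overlap holds and $h=O\{1/\lambda_{\min}(\cI)\}$, so $\eta\to0$. Apply (a) with $\theta=\max(\tau,\sqrt h,\eta)$. For the last claim apply (b), using $\tr(\cI^{-1}\cIm)=O\{n/\lambda_{\min}(\cI)\}$.
\end{proof}

For a random pilot sample with $\E XX^T$ nonsingular, $\lambda_{\min}(\cI)$ is almost surely at least of order $N$. The first conclusion therefore holds if $N\to\infty$ however slowly, and the second holds if $n/N\to0$. The first also holds with $N=0$ whenever the information within matched sets diverges.

Next we let $d$ grow. Call a sequence of designs \emph{regular} if $K\to\infty$, $d\le K$, $\kappa$ is fixed, $h=O(d/M)$ and $\rho=O(K/M)$. The last two conditions hold when the covariate entries are bounded and the eigenvalues of $\cI/M$ and $\cIm/K$ are bounded away from zero and infinity.

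\begin{corollary}\label{cor:grow}
In regular designs, suppose that
\begin{equation}\label{eq:threshold}
\frac{d\sqrt K}{K+N}\longrightarrow0 .
\end{equation}
Then $\limsup P(\hP\le\alpha)\le\alpha$ for convex statistics of fixed complexity with $\tau\to0$. The same holds for convex statistics with $\nu=0$, $\tau=O(K^{-1/4})$ and $\log m+r\log K=o(K^{1/30})$.
\end{corollary}

\begin{proof}
We have $\eta=O(d^2K/M^2)\to0$ and $h=o(K^{-1/2})$. Apply (a), with $\theta=\max(\tau,\sqrt h,\eta)$ for the first claim and with $\theta$ a large multiple of $K^{-1/4}$ for the second.
\end{proof}

For comparison, the total variation approach calls for $N\gg dK$. Corollary \ref{cor:grow} needs no pilot sample when $d\ll\sqrt K$, and needs only $N\gg d\sqrt K$ otherwise.

The logistic model may also be approximate. If the true within-set probabilities are $q_k$, inequality \eqref{eq:tv} below shows that both bounds in Theorem \ref{thm:main} increase by at most $(\sum_{k\le M}\|q_k-p_k\|^2/\kappa)^{1/2}$. For instance, take $N=0$, and suppose that a series with $d$ terms gives a regular design and approximates the log odds uniformly within $O(d^{-a})$ for some $a>1$. Any choice $K^{1/(2a)}\ll d\ll K^{1/2}$ then yields the conclusion of Corollary \ref{cor:grow}.

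\section{Limits of the guarantee}\label{sec:limits}

One family of designs shows that the rate \eqref{eq:threshold}, the reuse of the matched sets, and a restriction on the statistic are all needed. Let $K$ and $N$ be multiples of $2d$, and let all matched sets be pairs. Divide the pairs into $d$ equal groups, and do the same with the pilot subjects. In group $g$, a pilot subject or the first member of a pair has covariate vector $x\,e_g$, where $e_g$ is the $g$th coordinate vector. Half of the pairs and half of the pilot subjects in each group have $x=1$, and the rest have $x=2$. The second member of a pair has covariate vector $0$. Every coordinate of $\beta$ equals $\log2$. These designs are regular, with $\kappa=1/5$ and $\rho=K/M$.

\begin{theorem}\label{thm:sharp}
In these designs, as $K\to\infty$, there are uniformly bounded outcomes satisfying the sharp null hypothesis for which the following hold.

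(a) Suppose that $d\sqrt K/(K+N)\to c\in(0,\infty)$ and the pooled estimate is used. For the difference in means,
\[
P(\hP\le\alpha)\to\Phi(c_0c-z_\alpha)>\alpha,
\]
where $c_0>0$ is an absolute constant.

(b) Suppose that $d=1$, $K/N\to c\in(0,\infty)$, and $\beta$ is estimated from the pilot sample alone. For the difference in means,
\[
P(\hP\le\alpha)\to\Phi\big(-z_\alpha/\sqrt{1+c}\big)>\alpha .
\]

(c) Suppose that $d=1$, $K/(K+N)\to c\in(0,1]$, and the pooled estimate is used. There is a nonconvex function of two sum statistics, each with influence $O(K^{-1/2})$, for which $\lim P(\hP\le\alpha)>\alpha$.
\end{theorem}

By (a), condition \eqref{eq:threshold} cannot be weakened. The limiting error approaches one as $c$ increases. Parts (b) and (c) show that the condition $n/N\to0$ is necessary for the theorem of Pimentel and Huang as they state it. Neither convexity nor pooling removes that condition alone, whereas together they do. The proof is in Section A.4.

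\section{Ordinary logistic regression on the whole study}\label{sec:ordinary}

In practice the score is often fitted by ordinary logistic regression on all subjects, matched or not. This estimate also reuses the matched treatments, and in fixed dimension it gives the same protection.

Let $\bar n$ subjects be drawn independently from a fixed population in which $X$ has compact support and $\mathcal J=\E[\lambda(X)\{1-\lambda(X)\}XX^T]$ is nonsingular. Let $\cG$ be generated by all covariates and potential outcomes, the matched sets, and the treatments of unmatched subjects. Assume that the sets have bounded size and that $Z$ has law $F_p$ given $\cG$. Write $\mathbf X$ for the covariate matrix of the matched subjects.

\begin{theorem}\label{thm:ordinary}
Let $\hb$ be the ordinary maximum likelihood estimate from all $\bar n$ subjects. Let $T(z)=\psi\{A(z-\hp)\}$, where $\psi$ is a fixed quasi-convex function on $\R^r$ and $A$ is a $\cG$-measurable matrix whose largest absolute entry tends to zero in probability. Suppose that $\Cov\{(AZ,\bar n^{-1/2}\mathbf X^TZ)\mid\cG\}$ converges in probability to a constant matrix, with nonsingular upper left block $\Sigma$ and upper right block $\Lambda$. Then
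\[
\limsup_{\bar n\to\infty}P(\hP\le\alpha)\le\alpha .
\]
If $r=1$ and $\psi(w)=w$, the limit is $\Phi\big(-z_\alpha/\sqrt{1-\Lambda\mathcal J^{-1}\Lambda^T/\Sigma}\big)$, read as zero if the square root vanishes.
\end{theorem}

The last formula is the classical effect of efficient substitution, and it shows how conservative the test is. The level is exactly $\alpha$ in the limit when the statistic is asymptotically uncorrelated with covariate imbalance. The proof is in Section A.5.

\section{Discussion}\label{sec:disc}

A large pilot sample makes the estimated permutation distribution close to the true one. That is more than validity requires. A same-sample fit shifts the permutation distribution toward the observed data, and for convex statistics the shift acts in the conservative direction. This is consistent with the same-sample simulations of Pimentel and Huang.

Several ingredients come from earlier work. Lemma \ref{lem:gauss} is due to Fogarty (2026), who uses it to justify one-sided and order-restricted tests with conservative covariance estimates. It is a one-sided analogue of the theorem of Anderson (1955). The smooth maximum and its stability under small shifts are taken from Chernozhukov et al.\ (2013), and the averaged Lindeberg replacement follows an idea of Deng and Zhang (2020). Square-root limits on dimension are familiar for likelihood methods (Portnoy, 1988), and the bias behind Theorem \ref{thm:sharp}(a) is a relative of the many-covariate bias of Cattaneo et al.\ (2019). What we add is the finite-sample bound for the plug-in randomization test over the convex class, together with the sharp relation between $d$, $K$ and $N$.

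Three questions remain. First, the exponents in Theorem \ref{thm:main} are not optimized, and we claim sharpness only for \eqref{eq:threshold}, not for the growth of $m$ and $r$. Second, we have treated ordinary logistic regression only in fixed dimension. Third, our results do not address $Z$-dependence or unobserved confounding.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.
\item Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B} 82, 175--197.
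\item Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.} 86, 1095--1122.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\item Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48, 3643--3671.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
\item Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.
\item Guo, K. and Rothenh\"ausler, D. (2023). On the statistical role of inexact matching in observational studies. \emph{Biometrika} 110, 631--644.
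\item Heng, S., Shen, Y. and Guo, Z. (2026). Propensity score propagation: a general framework for design-based inference with unknown propensity scores. arXiv:2601.13150.
\item Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. \emph{Ann. Statist.} 52; arXiv:2211.14698.
\item Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Ann. Statist.} 10, 475--478.
\item Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. \emph{J. R. Stat. Soc. B} 86. Theorem numbers refer to arXiv:2207.05019.
\item Pimentel, S. D. and Yu, R. (2024). Re-evaluating the impact of hormone replacement therapy on heart disease using match-adaptive randomization inference. arXiv:2403.01330.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
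\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.
\item Robins, J. M., van der Vaart, A. and Ventura, V. (2000). Asymptotic distribution of P values in composite null models. \emph{J. Amer. Statist. Assoc.} 95, 1143--1156.
\item Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. \emph{J. Amer. Statist. Assoc.} 79, 565--574.
\end{list}}

\appendix
\section{Appendix}

In Sections A.1--A.3, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\kappa$ and may change from line to line. Inequalities between vectors are coordinatewise, so $u\not\le b$ means that $u_l>b_l$ for some $l$. A scalar added to a vector is added to each coordinate.

\subsection{Linearizing the fit, and proof of Theorem \ref{thm:main}(b)}

Center the covariates so that $\bar x_k=0$, and change basis so that $\cI$ is the identity. Neither step changes $\hp$, $h$ or $\rho$. Let $X_k$ have rows $x_{ki}^T$, and put $h_k=\max_i\|x_{ki}\|^2\le h$. By overlap, for all $u\in\R^d$,
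\begin{equation}\label{eq:design}
\sum_{k\le M}h_k\le\frac d\kappa,\qquad \sum_{k\le K}h_k\le\frac{\rho d}\kappa,\qquad
\sum_{k\le M}\|X_ku\|^2\le\frac{\|u\|^2}\kappa,\qquad\sum_{k\le K}\|X_ku\|^2\le\frac{\rho\|u\|^2}\kappa .
\end{equation}
Write $\xi_k=Z_k-p_k$ and $\Omega_k=\Cov(Z_k)$. The score $S=\sum_{k\le M}X_k^T\xi_k$ has identity covariance. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
P\Big(\Big|\sum_kg_k^T\xi_k\Big|>t\Big)\le2\exp\Big(-t^2\Big/\sum_k\|g_k\|^2\Big)
\end{equation}
for any vectors $g_k$ and any assignment probabilities. In particular,
\begin{equation}\label{eq:xS}
P(|x_{ki}^TS|>t)\le2e^{-\kappa t^2/h_k},\qquad \E|x_{ki}^TS|^4\le Ch_k^2,\qquad \E|x_{ki}^TS|^6\le Ch_k^3 .
\end{equation}
Define the linearized fit by $\tp_k=p_k+\Omega_kX_kS$, that is, $\tp_{ki}=p_{ki}(1+x_{ki}^TS)$. As with $p$ and $\hp$, the vector $\tp\in\R^n$ stacks only the sets $k\le K$.

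\begin{lemma}\label{lem:lin}
There is an event $\mathcal E_0$ on which $\hb$ exists, with $P(\mathcal E_0^c)\le C\eta$ and $\E\big[1_{\mathcal E_0}\|\hp-\tp\|^2\big]\le C\eta$.
\end{lemma}

\begin{proof}
Let $Q=\sum_{k\le M}\|X_kS\|^4$. By \eqref{eq:design} and \eqref{eq:xS}, $\E Q\le Chd$. Let $\mathcal E_0$ be the event that $\max_{k,i}|x_{ki}^TS|\le1$ and $hQ\le c$, for a small $c$ chosen below. Markov's inequality, using sixth moments for the maximum, gives $P(\mathcal E_0^c)\le Ch^2d\le C\eta$.

The map from linear predictors to probabilities in \eqref{eq:model} has bounded first and second derivatives, and its Jacobian at the truth is $\Omega_k$. Hence $\Delta_k=p_k(\beta+S)-\tp_k$ satisfies $\|\Delta_k\|\le C\|X_kS\|^2$. Since $\sum_kX_k^T\Omega_kX_k$ is the identity,
\[
\nabla\ell(\beta+S)=\sum_{k\le M}X_k^T(\xi_k-\Omega_kX_kS-\Delta_k)=-\sum_{k\le M}X_k^T\Delta_k .
\]
By \eqref{eq:design}, the norm $g$ of this gradient is at most $C\sqrt Q$.

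Work on $\mathcal E_0$, and suppose that $t=\|\beta'-\beta-S\|\le h^{-1/2}$. Then $|x_{ki}^T(\beta'-\beta)|\le2$, so $p_{ki}(\beta')\ge e^{-4}p_{ki}$. Every within-set variance under $\beta'$ is therefore at least $e^{-4}$ times its value under $\beta$, and $-\nabla^2\ell(\beta')\succeq e^{-4}I$. It follows that
\[
\ell(\beta')\le\ell(\beta+S)+gt-e^{-4}t^2/2 .
\]
Choose $c$ so that $2e^4g<h^{-1/2}$ on $\mathcal E_0$. The strictly concave function $\ell$ then has its maximum inside the ball, and $\|\hb-\beta-S\|\le2e^4g\le C\sqrt Q$. By \eqref{eq:design},
\[
\|\hp-\tp\|^2\le C\sum_{k\le K}\|X_k(\hb-\beta-S)\|^2+2\sum_{k\le K}\|\Delta_k\|^2\le C\rho Q+C\sum_{k\le K}\|X_kS\|^4 .
\]
Both terms have expectation at most $C\rho hd\le C\eta$.
\end{proof}

Pinsker's inequality, with each Kullback--Leibler divergence bounded by the chi-squared divergence, gives
\begin{equation}\label{eq:tv}
d_{TV}(F_q,F_{q'})\le\kappa^{-1/2}\|q-q'\|\qquad\text{whenever all }q'_{ki}\ge\kappa/2 .
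\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $t=\tr(\cIm)+\eta$, and assume that $t\le1$. We have $\E\|\tp-p\|^2=\sum_{k\le K,i}p_{ki}^2\|x_{ki}\|^2\le\tr(\cIm)$. By Lemma \ref{lem:lin} and Markov's inequality, $\|\hp-p\|\le t^{1/3}$ except with probability $Ct^{1/3}$. In that case \eqref{eq:tv} shows that $\hP$ is within $Ct^{1/3}$ of the p-value computed from $F_p$, which is valid.
\end{proof}

\subsection{Gaussian comparisons}

We use Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1). If $W\in\R^J$ is centered Gaussian with unit variances, then for all $y\in\R^J$ and $t>0$,
\begin{equation}\label{eq:naz}
P(W\le y+t)-P(W\le y)\le t\big(\sqrt{2\log J}+2\big).
\end{equation}
We include a short proof of the next result for completeness.

\begin{lemma}[Fogarty, 2026]\label{lem:gauss}
Let $R$ and $W$ be centered Gaussian vectors, possibly degenerate, with $\Cov(R)\preceq\Cov(W)$. If $D$ is closed and convex and $P(W\in D)>1/2$, then $P(R\in D)\ge P(W\in D)$.
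\end{lemma}

\begin{proof}
Write $W=R+Y$ in law, with $Y$ centered Gaussian and independent of $R$. Suppose first that $R$ is nondegenerate and $D$ is compact with nonempty interior. The inequality of Ehrhard (1983) states that $\Phi^{-1}\{P(R\in\cdot)\}$ is concave under Minkowski combinations of convex sets. Thus $g(y)=\Phi^{-1}\{P(R+y\in D)\}$ is finite and concave. If $v$ is a supergradient at $0$, then
\[
\tfrac12<P(W\in D)=\E\,\Phi\{g(Y)\}\le\E\,\Phi\{g(0)+v^TY\}=\Phi\Big(g(0)\big/\sqrt{1+\operatorname{Var}(v^TY)}\Big).
\]
So $g(0)>0$, and the right side is at most $\Phi\{g(0)\}=P(R\in D)$.

For any compact convex $D$, apply this case to its closed $t$-neighborhood, after adding independent $\cN(0,s^2I)$ noise to $R$ and $W$. Let $s\to0$ and then $t\to0$. For unbounded $D$, intersect with increasing balls.
\end{proof}

To pass from treatments to Gaussian variables we use a class of smooth functions. Say that a $C^3$ function $f$ belongs to $\cS(\gamma)$ if there are probability vectors $\pi(x)$ on its coordinates such that, for all $x$ and $y$,
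\[
|\partial_y^jf(x)|\le\gamma^j\sum_l\pi_l(x)|y_l|^j\quad(j=1,2,3),\qquad
\pi_l(x+y)\le e^{\gamma\|y\|_\infty}\pi_l(x).
\]
Here $\partial_y$ is the derivative in direction $y$. The class increases with $\gamma$ and contains the functions $\gamma x_l+\text{constant}$.

\begin{lemma}\label{lem:closure}
(i) Finite averages of members of $\cS(\gamma)$, and Gaussian averages of translates of a member, belong to $\cS(\gamma)$.
(ii) If $f\in\cS(\gamma)$ and $|g^{(j)}|\le a^j$ for $j=1,2,3$, with $a\ge1$, then $g\circ f\in\cS(2a\gamma)$.
(iii) If $f_1,\dots,f_q\in\cS(\gamma)$, then $\log\sum_se^{f_s}\in\cS(C\gamma)$, with $C$ independent of $q$.
\end{lemma}

\begin{proof}
For (i), average the weights $\pi$. For (ii), keep the weights. Writing $m_j=\sum_l\pi_l|y_l|^j$, use the chain rule with $m_1^2\le m_2$, $m_1^3\le m_3$ and $m_1m_2\le m_3$.

For (iii), let $w_s=e^{f_s}/\sum_{s'}e^{f_{s'}}$ and $\pi=\sum_sw_s\pi^{(s)}$. The first three directional derivatives are
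\[
\E_wf',\qquad \E_wf''+\operatorname{Var}_w(f'),\qquad \E_wf'''+3\Cov_w(f',f'')+\E_w(f'-\E_wf')^3 ,
\]
where $\E_w$ averages over $s$. H\"older's inequality gives the required bounds. A shift by $y$ changes each $f_s$ by at most $\gamma\|y\|_\infty$. It therefore multiplies $w_s$ by at most $e^{2\gamma\|y\|_\infty}$, and $\pi_l$ by at most $e^{3\gamma\|y\|_\infty}$.
\end{proof}

\begin{lemma}\label{lem:lind}
Let $\xi_k$ be independent centered one-trial multinomial vectors in $\R^{n_k}$. Let $\zeta_k\sim\cN(0,\Omega_k)$ be independent, and suppose that $\|\Cov(\xi_k)-\Omega_k\|_{\rm op}\le\omega$ for all $k$. Let $\Gamma$ be a matrix whose rows $g_l=(g_{lk})_k$ satisfy
\begin{equation}\label{eq:rows}
\sum_k\|g_{lk}\|^2\le C,\qquad \max_k\|g_{lk}\|\le C\theta .
\end{equation}
If $f\in\cS(\gamma)$ and $\gamma\theta\le1$, then $|\E f(\Gamma\xi)-\E f(\Gamma\zeta)|\le C(\gamma^2\omega+\gamma^3\theta)$.
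\end{lemma}

\begin{proof}
Take $\xi$ and $\zeta$ independent, and let $\Gamma_k$ be the $k$th block of columns. Independently for each $k$, let $\xi_k^t$ equal $\xi_k$ with probability $t$ and $\zeta_k$ otherwise. Put $Y_t=\sum_k\Gamma_k\xi_k^t$ and $Y_t^k=Y_t-\Gamma_k\xi_k^t$. Then
\[
\frac{d}{dt}\E f(Y_t)=\sum_k\E\big\{f(Y_t^k+\Gamma_k\xi_k)-f(Y_t^k+\Gamma_k\zeta_k)\big\}.
\]
Expand each term to second order about $Y_t^k$. The linear terms have mean zero. Diagonalizing $\Cov(\xi_k)-\Omega_k$ bounds the difference of the quadratic terms by $\gamma^2\omega\sum_l\E\pi_l(Y_t^k)\|g_{lk}\|^2$. Since $\gamma\|\Gamma_k\xi_k\|_\infty\le C\|\xi_k\|$, the remainder for $\xi_k$ is at most
\[
\gamma^3\sum_l\E\pi_l(Y_t^k)\,\|g_{lk}\|^3\,\E\big(\|\xi_k\|^3e^{C\|\xi_k\|}\big)\le C\gamma^3\theta\sum_l\E\pi_l(Y_t^k)\|g_{lk}\|^2 .
\]
The same bound holds for $\zeta_k$, because $n_k\le1/\kappa$ and $\Omega_k\preceq I$. Finally, by independence,
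\[
\E\pi_l(Y_t)\ge\E\pi_l(Y_t^k)\,\E e^{-C\|\xi_k^t\|}\ge c\,\E\pi_l(Y_t^k).
\]
We may thus replace $Y_t^k$ by $Y_t$ in these bounds. Sum over $k$ using \eqref{eq:rows}, sum over $l$ using $\sum_l\pi_l=1$, and integrate over $t\in[0,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Put
\[
\eps=(\theta^2L^{15})^{1/14},\qquad \eps_0=(\eta L^\nu)^{1/3},\qquad \delta=\eps/\sqrt L,\qquad \omega=\theta\sqrt{7L/\kappa}.
\]
We may assume that $\eps$ and $\eps_0$ are below a small constant, since otherwise the bound is trivial. Note that $L\ge\log(1/\theta)>1$ and $\theta L^{15/2}=\eps^7$. In particular $\theta\sqrt L\le\eps$ and $\omega\le1/2$. For $\gamma=CL^{5/2}/\eps^2$ we have
\begin{equation}\label{eq:budget}
\gamma\theta\le1,\qquad \gamma^2\omega+\gamma^3\theta\le C\eps .
\end{equation}

\medskip\noindent\emph{Step 1: replacing level sets by a short chain of rectangles.}
Center the rows of $A_j$ within each set under $p$, and multiply $A_j$ by a nonsingular matrix, absorbing both changes into $\psi_j$. We may then assume that $A_jp=0$ and $\Cov(A_jZ)=I$. For every unit vector $e$, the vector $a=A_j^Te$ satisfies $\|a\|^2\le1/\kappa$ and $\|a_k\|\le\tau/\sqrt\kappa$.

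For each $j$ choose a $\theta^2$-net of the unit sphere in $\R^{r_j}$ with at most $(3/\theta^2)^{r_j}$ points. Let $B$ be the matrix with rows $e^TA_j$, where $e$ ranges over the $j$th net and $j\le m$. Its number of rows $J$ satisfies $\log J\le3L$, and $\|A_jy\|\le2\|By\|_\infty$ for all $y$.

Let $D_j(t)=\{w:\psi_j(w)<t,\ \|w\|\le1/\theta\}$, which is convex. Define $b_{je}(t)$ by rounding $\sup_{w\in D_j(t)}e^Tw$ up to a multiple of $\theta$. If $D_j(t)$ is empty, take the supremum to be $-1/\theta$. Each coordinate of $b(t)\in\R^J$ is nondecreasing in $t$ and takes at most $2\theta^{-2}+2$ values. Hence $\cB=\{b(t):t\in\R\}$ is totally ordered, and $\log|\cB|\le CL$.

Write $\Psi(y)=\max_j\psi_j(A_jy)$. Whenever $\|By\|_\infty\le1/(2\theta)$,
\begin{equation}\label{eq:rect}
\Psi(y)<t\ \Longrightarrow\ By\le b(t),\qquad\qquad \Psi(y)\ge t\ \Longrightarrow\ By\not\le b(t)-3\theta .
\end{equation}
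The first implication holds because each $A_jy$ lies in $D_j(t)$. For the second, some $w=A_jy$ has norm at most $1/\theta$ and lies outside $D_j(t)$. If that set is empty, the claim is immediate. Otherwise some unit vector $e_0$ satisfies $e_0^Tw\ge\sup_{w'\in D_j(t)}e_0^Tw'$. Replacing $e_0$ by a nearest net point changes each side by at most $\theta$, and rounding costs less than $\theta$.

\medskip\noindent\emph{Step 2: a good event.}
Let $U=BZ$ and $V=B\tp$. For a row $a^T$ of $B$, the corresponding coordinate of $V$ is $c_a^TS=\sum_{k\le M}(X_kc_a)^T\xi_k$, where $c_a=\Cov(S,a^TZ)$ has norm at most one. Thus
\begin{equation}\label{eq:proj}
V=\Cov(U,S)\,S,\qquad \big(U-\nu V,\ (1-\nu)V\big)=\Gamma\xi
\end{equation}
for a fixed matrix $\Gamma$. By \eqref{eq:design} and $\theta\ge\max(\tau,\sqrt h)$, the rows of $B$, of $\Gamma$, and of the map $\xi\mapsto V$ all satisfy \eqref{eq:rows}.

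Put $s=\eps_0L^{-\nu/2}$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and
\[
\|\hp-\tp\|\le s,\qquad \max_{k,i}|x_{ki}^TS|\le\omega,\qquad \max(\|U\|_\infty,\|V\|_\infty)\le\frac1{8\theta}.
\]
By Lemma \ref{lem:lin}, $\mathcal E_0$ or the first condition fails with probability at most $C\eta+C\eta/s^2\le C\eps_0$. For the second, use \eqref{eq:xS} and the inequality $e^{-ax}\le e^{-a}x^{-3}$, valid for $a\ge3$ and $x\ge1$. The failure probability is at most
\[
C\sum_{k:h_k>0}e^{-7L\theta^2/h_k}\le Ce^{-7L}\theta^{-6}\sum_kh_k^3\le C\theta\eta .
\]
By \eqref{eq:hoef}, the third fails with probability at most $4Je^{-c/\theta^2}\le C\theta$, because $\theta^2L$ is small. Hence $P(\mathcal E^c)\le C(\eps+\eps_0)$.

\medskip\noindent\emph{Step 3: approximating the permutation distribution.}
Let $W\sim\cN(0,\Cov U)$, which has unit variances, and put $G(y)=P(W\le y)$. By \eqref{eq:naz}, $G(y+t)-G(y)\le Ct\sqrt L$.

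Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. With $\mu=(1+\log J)/\delta$, define
\[
\varphi_b(u)=\chi\Big(\log\sum_le^{\mu(u_l-b_l)}\Big).
\]
Then $\varphi_b\in\cS(CL^{3/2}/\eps)$ by Lemma \ref{lem:closure}, and
\begin{equation}\label{eq:sand}
1\{u\not\le b\}\le\varphi_b(u)\le1\{u\not\le b-\delta\}.
\end{equation}

Fix data in $\mathcal E$. The entries of $\tp$ are at least $\kappa/2$ and sum to one in each set. Draw $Z^*\sim F_{\tp}$, write $P^*$ for its law, and put $W^*=B(Z^*-\tp)$. The covariance of $Z_k^*$ is within $C\omega$ of $\Omega_k$. Applying Lemma \ref{lem:lind} to $\varphi_{y+\delta}$, and using \eqref{eq:budget} and \eqref{eq:sand}, gives
\begin{equation}\label{eq:boot}
P^*(W^*\le y)\le G(y+\delta)+C\eps\qquad\text{for all }y .
\end{equation}
As in Step 2, $P^*\{\|W^*\|_\infty>1/(8\theta)\}\le C\theta$. Let $\Delta=\nu B(\hp-\tp)$ and $s'=\nu s/\sqrt\kappa$, so that $\|\Delta\|_\infty\le s'\le1/(8\theta)$. We have
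\[
B(Z-\nu\hp)=U-\nu V-\Delta,\qquad B(Z^*-\nu\hp)=W^*+(1-\nu)V-\Delta .
\]

Suppose now that the test rejects, and set $t=T(Z)$. By \eqref{eq:tv}, $P^*\{T(Z^*)<t\}\ge1-\alpha-Cs$. Apply the second implication of \eqref{eq:rect} to $Z-\nu\hp$ and the first to $Z^*-\nu\hp$. This gives
\[
U-\nu V\not\le b(t)-3\theta-s',\qquad P^*\{W^*\le b(t)+s'-(1-\nu)V\}\ge1-\alpha-C(s+\theta).
\]
For a finite set $\mathcal A\subset\R^J$ and a level $a$, define
\[
\cR(\mathcal A,a)=\big\{(u,v):\ u\not\le b\text{ and }G(b-v)\ge1-a\text{ for some }b\in\mathcal A\big\}.
\]
Note that $(\delta+3\theta+2s')\sqrt L\le C(\eps+\eps_0)$. By \eqref{eq:boot} and \eqref{eq:naz}, rejection on $\mathcal E$ therefore implies
\begin{equation}\label{eq:incl}
\Gamma\xi\in\cR(\cB',\alpha'),\qquad\text{where }\cB'=\cB-3\theta-s',\quad\alpha'=\alpha+C(\eps+\eps_0).
\end{equation}
The region $\cR(\cB',\alpha')$ does not depend on the treatments.

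\medskip\noindent\emph{Step 4: smoothing the rejection region.}
For $b\in\cB'$ put $q_b(v)=\E\varphi_{b+\delta}(v+W)$. By \eqref{eq:sand},
\[
1-G(b+\delta-v)\le q_b(v)\le1-G(b-v).
\]
With $\mu'=1+\log|\cB'|\le CL$, define
\[
g_b(u,v)=\varphi_b(u)+\chi\Big(\frac{\alpha'-q_b(v)}\eps\Big)-2,\qquad
f=\chi\Big(\log\sum_{b\in\cB'}e^{\mu'g_b}\Big).
\]
By Lemma \ref{lem:closure}, $g_b\in\cS(CL^{3/2}/\eps^2)$ and $f\in\cS(CL^{5/2}/\eps^2)$.

On $\cR(\cB',\alpha')$ some $g_b$ equals zero, so $f=1$. Conversely, if $f>0$ then some $g_b$ exceeds $-1$. For that $b$ we have $\varphi_b(u)>0$ and $q_b(v)<\alpha'+\eps$. Hence $u\not\le b-\delta$, and $G(b-\delta-v)\ge1-\alpha'-C\eps$ by \eqref{eq:naz}. With $\alpha''=\alpha'+C\eps$, this shows that
\[
1_{\cR(\cB',\alpha')}\le f\le1_{\cR(\cB'-\delta,\alpha'')}.
\]
Combining \eqref{eq:incl}, Lemma \ref{lem:lind} with equal covariances, and \eqref{eq:budget}, we obtain
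\begin{equation}\label{eq:last}
P(\hP\le\alpha)\le P\{\Gamma\zeta\in\cR(\cB'-\delta,\alpha'')\}+C(\eps+\eps_0).
\end{equation}

\medskip\noindent\emph{Step 5: the Gaussian problem.}
Since $\eps$ and $\eps_0$ are small, $\alpha''<1/2$. Let $U^\circ,V^\circ,S^\circ$ be $U,V,S$ with $\xi$ replaced by $\zeta$. By \eqref{eq:proj}, $V^\circ=\E(U^\circ\mid S^\circ)$. So $R=U^\circ-V^\circ$ is independent of $V^\circ$, and $\Cov(R)\preceq\Cov(W)$. Moreover $\Gamma\zeta=(v+R,v)$ with $v=(1-\nu)V^\circ$.

Condition on $v$. If no $b\in\cB'-\delta$ satisfies $G(b-v)\ge1-\alpha''$, the event in \eqref{eq:last} is empty. Otherwise let $b$ be the smallest such vector, which exists because the set is finite and totally ordered. The event is then $\{R\not\le b-v\}$. By Lemma \ref{lem:gauss},
\[
P(R\le b-v\mid v)\ge G(b-v)\ge1-\alpha''.
\]
The probability on the right of \eqref{eq:last} is thus at most $\alpha''=\alpha+C(\eps+\eps_0)$. \qed

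\subsection{Proof of Theorem \ref{thm:sharp}}

Let $\beta_0=\log2$. For $x=1,2$, the first member of a pair is treated with probability $\expit(x\beta_0)$, equal to $2/3$ and $4/5$. The corresponding variances are $w_1=2/9$ and $w_2=4/25$. Put $i_0=(w_1+4w_2)/2$, so that $\cI=(M/d)\,i_0I$. Let $x_k\in\{1,2\}$ be the value for pair $k$. Set $a_1=-9/2$ and $a_2=25/8$, and define
\[
H(t)=\sum_{x=1}^2a_x\{\expit(xt)-\expit(x\beta_0)\}.
\]
Then $H$ is bounded, $H(\beta_0)=0$, and
\[
H'(\beta_0)=a_1w_1+2a_2w_2=0,\qquad H''(\beta_0)=-\tfrac13a_1w_1-\tfrac35\cdot4a_2w_2=-\tfrac{13}{15}.
\]
Let $U_1$ and $U_2$ be $\sum_{k\le K}x_kZ_{k1}$ and $\sum_{k\le K}a_{x_k}Z_{k1}$, standardized under $F_p$. Their variances before standardization are $Ki_0$ and $K\sigma^2$, where $\sigma^2=(a_1^2w_1+a_2^2w_2)/2$. They are uncorrelated because $H'(\beta_0)=0$, and so they converge to independent standard normal variables.

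In each part below, $\max_g|\hb_g-\beta_0|\to0$ in probability. Under $F_{\hp}$, the pair $(U_1,U_2)$ minus its mean is then asymptotically standard bivariate normal, in probability. It therefore suffices to find that mean.

(a) Take outcomes with $Y_{k1}-Y_{k2}=a_{x_k}$, so that the difference in means is an increasing affine function of $U_2$. Each group contains $q=M/d\sim\sqrt K/c$ pairs and pilot subjects in all, and $d\to\infty$. Let $\bar u_g$ be the average of $x$ times the treatment indicator in group $g$. Then $\hb_g=u^{-1}(\bar u_g)$, where $u(t)=\{\expit(t)+2\expit(2t)\}/2$ and $u'(\beta_0)=i_0$.

Since $d\le K$ and $q$ is of order $\sqrt K$, Hoeffding's inequality and a union bound give $\max_g|\bar u_g-u(\beta_0)|\to0$ in probability. So the estimates exist with probability tending to one and are uniformly consistent. Set $H(\hb_g)=0$ when $\hb_g$ does not exist.

We have $|H(\hb_g)|\le C\{\bar u_g-u(\beta_0)\}^2$, so the variables $qH(\hb_g)$ have bounded second moments. They are independent and identically distributed across groups. By the second-order delta method they converge in law to $H''(\beta_0)\chi_1^2/(2i_0)$. Uniform integrability and Chebyshev's inequality then give $d^{-1}\sum_gqH(\hb_g)\to H''(\beta_0)/(2i_0)$ in probability. The mean of $U_2$ under $F_{\hp}$ is
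\[
\frac1{\sigma\sqrt K}\cdot\frac K{2d}\sum_gH(\hb_g)=\frac{d\sqrt K}{M}\cdot\frac1{2\sigma d}\sum_gqH(\hb_g)\ \longrightarrow\ -c_0c,\qquad c_0=\frac{13}{60\,i_0\sigma}.
\]
Hence $\hP=1-\Phi(U_2+c_0c)+o_P(1)$, which proves (a).

(b) Take $Y_{k1}-Y_{k2}=x_k$, so that the difference in means is an increasing affine function of $U_1$. The mean of $U_1$ under $F_{\hp}$ is $V+o_P(1)$, where $V=\sqrt{Ki_0}\,(\hb-\beta_0)$. For the pilot estimate, $V$ is independent of $U_1$ and converges to $\cN(0,c)$. Thus $\hP=1-\Phi(U_1-V)+o_P(1)$, and $U_1-V$ converges to $\cN(0,1+c)$.

(c) Choose $t_0$ with $1-\Phi(t_0)=3\alpha/2$, and let $T=1\{U_2>t_0\}e^{U_1}$. Under $F_{\hp}$ the mean of $(U_1,U_2)$ is $(V,0)+o_P(1)$, with $V$ defined as in (b). For the pooled estimate, $V=\sqrt c\,S+o_P(1)$, where $S$ is the standardized score. Also $\Cov(U_1,S)\to\sqrt c$ and $\Cov(U_2,S)=0$. Hence $V-U_1$ converges to $\cN(0,1-c)$, asymptotically independently of $U_2$.

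If $U_2\le t_0$ then $\hP=1$. Otherwise $\hP=(3\alpha/2)\,\Phi(V-U_1)+o_P(1)$. Therefore
\[
P(\hP\le\alpha)\to\frac{3\alpha}2\,\Phi\Big(\frac{\Phi^{-1}(2/3)}{\sqrt{1-c}}\Big)>\alpha,
\]
where the limit is read as $3\alpha/2$ when $c=1$. \qed

\subsection{Proof of Theorem \ref{thm:ordinary}}

Center the rows of $A$ within sets under $p$. This leaves $A(z-\hp)$ and the conditional covariances unchanged. Its blocks then satisfy $\sum_k\|A_k\|^2=O_P(1)$, by overlap. Put
\[
U=A(Z-p),\qquad S_1=\bar n^{-1/2}\mathbf X^T(Z-p),\qquad S=\bar n^{-1/2}\sum_{i\le\bar n}X_i\{Z_i-\lambda(X_i)\},
\]
where the last sum runs over all subjects. The difference $S-S_1$ is $\cG$-measurable.

By the Lindeberg--Feller theorem, the conditional characteristic function of $(U,S_1)$ given $\cG$ converges in probability to a nonrandom Gaussian characteristic function $\phi$. Hence
\[
\E e^{i(u^TU+v^TS)}=\phi(u,v)\,\E e^{iv^T(S-S_1)}+o(1).
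\]
Since $S$ converges to $\cN(0,\mathcal J)$, setting $u=0$ shows that the expectation on the right tends to $e^{-v^T\mathcal Jv/2}/\phi(0,v)$. So $(U,S)$ is asymptotically centered normal, with covariance blocks $\Sigma$, $\Lambda$ and $\mathcal J$.

Standard logistic regression theory gives $\sqrt{\bar n}(\hb-\beta)=\mathcal J^{-1}S+o_P(1)$. A Taylor expansion then gives $A(\hp-p)=\Lambda\mathcal J^{-1}S+o_P(1)$, because the remainder is at most a constant times $\|\hb-\beta\|^2\sum_k\|A_k\|=O_P(\bar n^{-1/2})$. Therefore $A(Z-\hp)$ converges in law to $R\sim\cN(0,\Sigma-\Lambda\mathcal J^{-1}\Lambda^T)$.

For $Z^*\sim F_{\hp}$, the Lindeberg--Feller theorem shows that the conditional law of $A(Z^*-\hp)$ converges in probability to that of $W\sim\cN(0,\Sigma)$. Weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962). The formula for $r=1$ follows at once.

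For general $\psi$, fix $\eps>0$ with $\alpha+2\eps<1/2$. Let $D$ be the intersection of those sets $\{\psi<t\}$ that contain $W$ with probability at least $1-\alpha-\eps$. The sets are nested, so $D$ is convex and $P(W\in D)\ge1-\alpha-\eps$. Outside an event of vanishing probability, rejection implies that $\{\psi<T(Z)\}$ is one of these sets, and hence that $A(Z-\hp)\notin D$.

The boundary of $D$ has Lebesgue measure zero, so its interior contains a compact convex set $D'$ with $P(W\in D')\ge1-\alpha-2\eps$. By the portmanteau theorem and Lemma \ref{lem:gauss},
\[
\liminf P\{A(Z-\hp)\in\operatorname{int}D\}\ge P(R\in D')\ge1-\alpha-2\eps .
\]
Letting $\eps\to0$ completes the proof. \qed

\end{document}
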